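# On Kernels, Margins, and Low-Dimensional Contractions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Balcan, Blum and Vempala showed how to turn a black-box kernel with margin $\gamma$, together with unlabeled examples, into explicit features that are linearly separable up to error $\varepsilon$. They gave two mappings. At constant confidence, the first has dimension $O(1/(\varepsilon\gamma^2))$ and is a contraction, so its margin certifies distance from the decision boundary in the kernel's own space. The second has dimension only $O(\gamma^{-2}\log(1/\varepsilon))$, but it stretches distances. We ask whether one mapping can have both advantages.

For mappings that are linear in the kernel's space the answer is no: for small $\varepsilon$ and $\gamma$, the first dimension is optimal. For nonlinear mappings the answer is yes. From $O(1/(\varepsilon\gamma^2))$ unlabeled examples we construct a contraction of dimension $O(\gamma^{-2}\log(1/\varepsilon))$ with margin $\Omega(\gamma)$, and we show that both quantities are optimal for small $\varepsilon$ and $\gamma$. This construction takes exponential time. With polynomial time and polynomially many examples we reach dimension $O(\gamma^{-2-\eta}\log(1/\varepsilon))$ for any fixed $\eta>0$.

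The lower bound on examples holds even for the linear, polynomial and Gaussian kernels on $\mathbb R^n$, for $n\ge C/\gamma^2$. Any mapping built from $c/(\varepsilon\gamma^2)$ examples needs dimension $\Omega(n)$ in the worst case to keep all but an $\varepsilon$ fraction of the data at distance $\Omega(\gamma)$ from being misclassified.

## 1 Introduction

A margin $\gamma$ under a kernel $K(x,x')=\phi(x)\cdot\phi(x')$ is useful in two ways. It allows learning from few examples, and it guarantees that an example keeps its predicted label when moved by less than $\gamma$ in the $\phi$-space.

Balcan, Blum and Vempala [5] showed that the first benefit can be carried over to a small set of explicit features. At constant confidence, they draw $O(1/(\varepsilon\gamma^2))$ unlabeled examples and project orthogonally onto their span, which keeps margin $\gamma/2$ on all but an $\varepsilon$ fraction of the data. A random projection [2] then lowers the dimension to $O(\gamma^{-2}\log(1/\varepsilon))$. Using an artificial kernel, they also proved that a black-box method needs the unlabeled examples, and they asked about standard kernels.

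These two projections treat the second benefit very differently. The orthogonal projection is a contraction, so an example with a large margin after the mapping is far from the induced decision boundary before it. The random projection preserves typical distances but stretches some directions a great deal. After it, an example can have a large margin and still lie very close to a misclassified point.

We study whether this loss is the price of a logarithmic dependence on $1/\varepsilon$. We show that it is for every mapping that is linear in $\phi(x)$, a class that includes both mappings of [5], Nyström features and kernel PCA. Our main result is that a nonlinear mapping avoids the loss. Inserting a suitable shrinking step between the two projections makes the whole mapping a contraction, while the dimension and, at constant confidence, the number of examples grow by only constant factors.

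Asking for distance from the boundary also changes the role of the unlabeled data. Feature maps that use no data are now known for the Gaussian and polynomial kernels [1, 20]. We show that for these same kernels, no mapping can keep the data far from the boundary in dimension independent of the input dimension until it has seen $\Omega(1/(\varepsilon\gamma^2))$ examples. This holds even with unlimited computation and full knowledge of $\phi$.

The closest earlier constructions of Lipschitz mappings combine a random projection with Kirszbraun's extension theorem, as in Cohen et al. [11]. Their dimension is governed by the metric entropy of the data, which after the first projection can still be of order $1/(\varepsilon\gamma^2)$. Awasthi et al. [4] study linear projections that are robust in $\ell_q$ for $q>2$, and Carmon et al. [10] show that unlabeled data helps robustness in a Gaussian model.

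Our bound on examples passes through a "law of robustness" of the kind introduced by Bubeck and Sellke [9]. The versions in [7, 8, 9] concern finite classes, bounded weights or particular feature models, and the bound of Gao et al. [13] concerns worst-case point sets. We need random points and arbitrary features. For this we use the Borsuk–Ulam theorem, which Hatami, Hosseini and Meng [15] applied to exact sign-rank.

*Outline of results:* Let $\delta$ be the failure probability. Section 3 introduces the shrinking step and gives a polynomial-time contraction of dimension $O(\gamma^{-4}\log\frac1{\varepsilon\delta})$, from the same order of examples as [5]. Section 4 lowers $\gamma^{-4}$ to $\gamma^{-2}$ in exponential time, and to $\gamma^{-2-\eta}$ with polynomial time and polynomially many examples. Section 5 shows, for small $\varepsilon$ and $\gamma$, that contractions need dimension $\Omega(\gamma^{-2}\log\frac1\varepsilon)$ and linear mappings need $\Omega(1/(\varepsilon\gamma^2))$. Section 6 gives the lower bound for standard kernels, and Section 7 lists open problems.

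*An especially simple case:* Suppose the data lies in the unit ball of $\mathbb R^N$ and the target is an unknown coordinate vector. Move every coordinate toward zero by $\gamma/2$, stopping at zero. This is a contraction, it keeps margin $\gamma/2$, and it leaves at most $4/\gamma^2$ nonzero coordinates. A random projection to dimension $O(\gamma^{-2}\log N)$ nearly preserves all distances between such sparse vectors. Our task is to find a substitute for this step when there is no preferred basis.

## 2 Notation and Definitions

Examples $x\in X$ come from a distribution $D$ and have labels $\ell\in\{-1,+1\}$. We write $P$ for the distribution of $(x,\ell)$. Margins in [5] are cosines, so we normalize the kernel to have $K(x,x)=1$. Then $P$ *has margin* $\gamma$ if some unit vector $w$ satisfies $\ell\,w\cdot\phi(x)\ge\gamma$ almost surely. Throughout, $\varepsilon,\delta,\gamma\in(0,1/2]$, and $c,C$ are positive constants, absolute unless stated otherwise.

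A mapping $F:X\to\mathbb R^d$ is a *contraction* if for all $x,x'\in X$,
$$|F(x)|\le1\qquad\text{and}\qquad|F(x)-F(x')|\le|\phi(x)-\phi(x')|.$$
It *has error $\varepsilon$ at margin $\rho$* if some unit vector $u$ satisfies $\Pr_P[\ell\,u\cdot F(x)<\rho]\le\varepsilon$. We do not divide by $|F(x)|$, so scaling $F$ down costs margin. Since $|F(x)|\le1$, this condition implies the corresponding one in [5].

Our lower bounds mostly use a weaker requirement, which makes sense for any $F$. A vector $u$ is *correct at radius $\rho$* on $(x,\ell)$ if $\ell\,u\cdot F(x')>0$ for every $x'\in X$ with $|\phi(x')-\phi(x)|<\rho$. The mapping *has error $\varepsilon$ at radius $\rho$* if some $u$ is correct at radius $\rho$ with probability at least $1-\varepsilon$ under $P$. A contraction with error $\varepsilon$ at margin $\rho$ has error $\varepsilon$ at radius $\rho$.

We write $g$ for a standard Gaussian vector in $\mathbb R^N$ and $G$ for a $d\times N$ matrix of independent standard Gaussians. We use three standard facts.

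- **(F1)** [18] Let $f:\mathbb R^N\to\mathbb R$ be convex. Then $\Phi(z)=\min_r\big(\frac12|z-r|^2+f(r)\big)$ is convex and differentiable. The minimizer $\operatorname{prox}_f(z)$ is unique, $\nabla\Phi(z)=z-\operatorname{prox}_f(z)$, and both $\nabla\Phi$ and $\operatorname{prox}_f$ are 1-Lipschitz.
- **(F2)** [3] For a fixed matrix $J$, we have $\mathbb E\|GJ\|\le\sqrt d\,\|J\|+\|J\|_F$. A 1-Lipschitz function $h$ of a standard Gaussian vector satisfies $\mathbb Ee^{t(h-\mathbb Eh)}\le e^{t^2/2}$.
- **(F3)** (Change of measure.) For bounded measurable $h$, we have $\mathbb Eh(y+\sigma g)\le|y|^2/(2\sigma^2)+\ln\mathbb Ee^{h(\sigma g)}$.

Our mappings are defined by Gaussian averages. We call a construction *polynomial-time* if it runs in time polynomial in $1/\gamma$, $1/\varepsilon$, $1/\delta$ and the cost of a kernel call, and if $F(x)$ can then be evaluated to expected error $\zeta$ in time polynomial in these quantities and $1/\zeta$.

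## 3 A simpler contraction

We will subtract from each point a residual that the target hardly notices, in such a way that what remains can be randomly projected without stretching. A convex penalty specifies which residuals are acceptable. The only condition on it is that Gaussian noise should be acceptable on average.

Call $f:\mathbb R^N\to[0,\infty)$ *$\sigma$-admissible* if it is even and convex and $\mathbb Ef(2\sigma g)\le1/2$. Define
$$R_f(y)=\mathbb E\operatorname{prox}_f(y+\sigma g),\qquad\pi_f(y)=y-R_f(y).$$
This splitting was suggested by the Lipschitz projections in convex order of Gozlan and Juillet [14]. The next lemma drives all of our constructions. Its use of (F3) in place of a union bound follows the PAC-Bayesian method for random matrices (see [19]).

**Lemma 1.** *Let $f$ be $\sigma$-admissible.*

*(a) If $|y|\le1$, then $|R_f(y)|\le|y|$, $|\pi_f(y)|\le|y|$ and $f(R_f(y))\le1$.*

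*(b) If $d\ge2/\sigma^2$, then with probability at least $1-e^{-d/4}$ the mapping $G\pi_f$ is $3\sqrt d$-Lipschitz on the entire unit ball.*

*Proof.* Let $\Phi$ be as in (F1), so that $\pi_f(y)=\mathbb E\nabla\Phi(y+\sigma g)$. Both $\pi_f$ and $R_f$ are odd and 1-Lipschitz, which gives the bounds on their lengths.

An even convex function is nondecreasing along rays from the origin. So for $|y|\le1$ and $s\in\{\sigma,2\sigma\}$, taking $r=sg$ in the definition of $\Phi$ gives
$$\mathbb E\Phi(y+sg)\le\tfrac12|y|^2+\mathbb Ef(sg)\le1.\tag{1}$$
Since $f(\operatorname{prox}_f(z))\le\Phi(z)$, Jensen's inequality and (1) complete the proof of (a).

For (b), let $J(z)$ be the Hessian of $\Phi$. It exists almost everywhere and satisfies $0\preceq J\preceq I$. By Gaussian integration by parts, then convexity, and then (1) and $\Phi\ge0$,
$$\sigma^2\,\mathbb E\operatorname{tr}J(y+\sigma g)=\mathbb E\big[\sigma g\cdot\nabla\Phi(y+\sigma g)\big]\le\mathbb E\big[\Phi(y+2\sigma g)-\Phi(y+\sigma g)\big]\le1.$$
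As $\|J\|_F^2\le\operatorname{tr}J$, we get $\mathbb E\|J(y+\sigma g)\|_F\le1/\sigma\le\sqrt d$.

Put $\xi(z)=\|GJ(z)\|-\sqrt d-\|J(z)\|_F$. For fixed $z$ this is a 1-Lipschitz function of $G$ with nonpositive mean, so (F2) gives $\mathbb E_Ge^{\sqrt d\,\xi(z)}\le e^{d/2}$. By Markov's inequality, with probability at least $1-e^{-d/4}$ the matrix $G$ satisfies
$$\mathbb E_ge^{\sqrt d\,\xi(\sigma g)}\le e^{3d/4}.$$
Fix such a $G$. For every $y$ in the unit ball, (F3) gives
$$\sqrt d\;\mathbb E_g\xi(y+\sigma g)\le\frac1{2\sigma^2}+\frac{3d}4\le d.$$
The Jacobian of $G\pi_f$ at $y$ is $\mathbb E_gGJ(y+\sigma g)$. Its norm is therefore at most $\mathbb E_g\xi(y+\sigma g)+\sqrt d+\mathbb E_g\|J(y+\sigma g)\|_F\le3\sqrt d$. ∎

To design a penalty we need a list of candidates for the target. We obtain one from the compression property of the Perceptron algorithm, which Moran et al. [17] also use for dimension reduction. Set
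$$k=\lceil4/\gamma^2\rceil,\qquad N=\Big\lceil\frac{32}\varepsilon\Big(k+\ln\frac4\delta\Big)\Big\rceil.$$
Draw $N$ unlabeled examples, with images $z_1,\dots,z_N$ in the $\phi$-space. Identify their span with a subspace of $\mathbb R^N$, and let $y(x)$ be the orthogonal projection of $\phi(x)$ onto it. This is the first mapping of [5]. It is a contraction and is computable from kernel values.

A *step* adds $\pm\frac\gamma2z_i$ to the current vector and then scales the result back into the unit ball if necessary. Let $W$ be the set of vectors reachable from $0$ in at most $k$ steps with increasing indices $i$. No labels are needed to define $W$, and $|W|\le(2eN/k)^k$. Each member combines at most $k$ of the $z_i$, with coefficients of magnitude at most $\gamma/2$.

**Lemma 2.** *If $P$ has margin $\gamma$, then with probability at least $1-\delta/4$ some $v\in W$ satisfies $\Pr_P[\ell\,v\cdot y(x)<\gamma/2]\le\varepsilon/4$.*

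*Proof.* For $v\in W$ we have $v\cdot y(x)=v\cdot\phi(x)$. Imagine going through the sample with its true labels, starting from $v=0$ and taking a step with sign $\ell_i$ whenever $\ell_i\,v\cdot z_i<\gamma/2$. At such a step,
$$\big|v+\tfrac\gamma2\ell_iz_i-w\big|^2=|v-w|^2+\gamma\ell_iz_i\cdot(v-w)+\tfrac{\gamma^2}4<|v-w|^2-\tfrac{\gamma^2}4.$$
Scaling back into the ball does not increase the distance to $w$. So there are at most $k$ steps, and every iterate lies in $W$.

While the current iterate violates the conclusion, each new example causes a step with probability more than $\varepsilon/4$. By a Chernoff bound, the probability that all iterates violate it is at most $e^{-N\varepsilon/32}\le\delta/4$. ∎

The last stage is the same in all our constructions. Given a contraction $y:X\to\mathbb R^N$ and $\sigma$-admissible penalties $f_1,\dots,f_T$, we set
$$R=\frac1T\sum_{t=1}^TR_{f_t},\qquad F(x)=\frac{G\big(y(x)-R(y(x))\big)}{3\sqrt d}.\tag{2}$$

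**Lemma 3.** *Let $|v|\le1$. Suppose that with probability at least $1-\varepsilon/2$ under $P$,*
$$\ell\,v\cdot y(x)\ge\gamma/2\qquad\text{and}\qquad|v\cdot R(y(x))|\le\gamma/4.\tag{3}$$
*If $d\ge2/\sigma^2+4\ln T+C\gamma^{-2}\ln\frac1{\varepsilon\delta}$, then with probability at least $1-\delta/2$ over $G$, the mapping (2) is a contraction with error $\varepsilon$ at margin $\gamma/24$.*

*Proof.* The mapping $y-R(y)$ is the average of the $\pi_{f_t}$ and vanishes at $0$. By Lemma 1, $F$ is a contraction except with probability $Te^{-d/4}\le\delta/4$.

Let $\hat v=v/|v|$ and $u=G\hat v/|G\hat v|$. For an example satisfying (3), the vector $a=\ell\,(y(x)-R(y(x)))$ has $|a|\le1$ and $\hat v\cdot a\ge\gamma/4$. Splitting $a$ along $\hat v$ gives
$$u\cdot Ga=|G\hat v|\,(\hat v\cdot a)+Z,$$
where $Z$ is a centered Gaussian of variance at most 1. Except with probability $2e^{-c\gamma^2d}\le\varepsilon\delta/8$, we have $|G\hat v|\ge\frac34\sqrt d$ and $Z\ge-\gamma\sqrt d/16$, and hence $\ell\,u\cdot F(x)\ge\gamma/24$. By Markov's inequality, the examples lost in this way have mass more than $\varepsilon/2$ with probability at most $\delta/4$. ∎

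The simplest choice is a single penalty that protects every member of $W$ at once.

**Theorem 1.** *Suppose $P$ has margin $\gamma$. From black-box access to $K$ and $O\big(\frac1\varepsilon\big[\frac1{\gamma^2}+\ln\frac1\delta\big]\big)$ unlabeled examples, one can construct in polynomial time a mapping of dimension $O\big(\gamma^{-4}\log\frac1{\varepsilon\delta}\big)$ that, with probability at least $1-\delta$, is a contraction with error $\varepsilon$ at margin $\gamma/24$.*

*Proof.* Let $S(r)$ be the sum of the $k$ largest values of $|z_i\cdot r|$, and let $f=2S$. For $t>0$, Jensen's inequality gives
$$e^{t\,\mathbb ES(g)/k}\le\frac1k\sum_i\mathbb Ee^{t|z_i\cdot g|}\le\frac{2N}ke^{t^2/2}.$$
Optimizing over $t$ yields $\mathbb ES(g)\le k\sqrt{2\ln(2N/k)}$. So $f$ is $\sigma$-admissible for $1/\sigma=8k\sqrt{2\ln(2N/k)}$.

By Lemma 1(a), every $v\in W$ and every $y$ in the unit ball satisfy $|v\cdot R_f(y)|\le\frac\gamma2S(R_f(y))\le\gamma/4$. Lemmas 2 and 3, with $T=1$, now give the guarantee.

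Computing $\operatorname{prox}_f$ is a convex quadratic program of polynomial size. Since $|\operatorname{prox}_f(z)|\le|z|$, its Gaussian average can be estimated by sampling in polynomial time. ∎

## 4 Two improved contractions

Theorem 1 makes the residual small for every candidate and every point. Lemma 3 needs this only for one unknown candidate and most points. We exploit the difference by learning the penalty from further unlabeled examples. Our first method uses multiplicative weights [16]: a candidate that is hurt by the current residual gets more weight in the next penalty.

**Theorem 2.** *Suppose $P$ has margin $\gamma$. From black-box access to $K$ and $O\big(\frac1{\varepsilon\gamma^2}\log\frac1\delta\big)$ unlabeled examples, one can construct a mapping of dimension $O\big(\gamma^{-2}\log\frac1{\varepsilon\delta}\big)$ that, with probability at least $1-\delta$, is a contraction with error $\varepsilon$ at margin $\gamma/24$.*

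*Proof.* Form $y$ and $W$ as in Section 3. Set
$$T=\Big\lceil\frac{256k}\varepsilon\ln\frac4\delta\Big\rceil,\qquad B=\frac{2eT}k,\qquad\psi(s)=\Big(\frac{8|s|}\gamma-1\Big)_+^2.$$
Then $T\ge N$, so $|W|\le B^k$. The function $\psi$ is even and convex. It is at least 1 when $|s|\ge\gamma/4$, and at most $16k$ when $|s|\le1$. For a distribution $\mu$ on $W$, define the even convex penalty
$$f_\mu(r)=\frac Tk\,\mathbb E_{v\sim\mu}\big[B^{\psi(v\cdot r)}-1\big].$$

We first check admissibility. Let $a=\sqrt{8\ln B}$ and $\sigma=\gamma/(16a)$. For $|v|\le1$ write $v\cdot g=|v|Z$, with $Z$ standard normal. Then $\psi(2\sigma v\cdot g)$ is at most $Z^2/a^2$, and it vanishes unless $|Z|>a$. Hence
$$B^{\psi(2\sigma v\cdot g)}-1\le\mathbf 1[|Z|>a]\,e^{Z^2/8}\le B^{-2}e^{3Z^2/8}.$$
The right side has mean $2B^{-2}\le k/(2T)$. So every $f_\mu$ is $\sigma$-admissible, with $1/\sigma^2=O(\gamma^{-2}\log\frac1{\varepsilon\delta})$.

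Now give each member of $W$ weight 1. In round $t=1,\dots,T$, let $\mu_t$ be proportional to the current weights, and put $f_t=f_{\mu_t}$. Draw a fresh unlabeled example $x_t$, let $r_t=R_{f_t}(y(x_t))$, and multiply the weight of each $v$ by $B^{\psi(v\cdot r_t)}$.

In this round the total weight is multiplied by $1+\frac kTf_t(r_t)$, which is at most $1+k/T$ by Lemma 1(a). The final total is therefore at most $B^ke^k\le B^{2k}$. Consequently
$$\sum_{t=1}^T\psi(v\cdot r_t)\le2k\qquad\text{for every }v\in W.\tag{4}$$

Fix the vector $v$ given by Lemma 2, which does not depend on $x_1,\dots,x_T$. Let $Y_t=\psi(v\cdot r_t)/(16k)\in[0,1]$, and let $\bar Y_t$ be its expectation given the earlier rounds. Since $e^{-s}\le1-s/2$ on $[0,1]$, the variable $\exp\sum_t(\bar Y_t/2-Y_t)$ has mean at most 1. By Markov's inequality and (4), with probability at least $1-\delta/4$ we have $\sum_t\bar Y_t\le\frac14+2\ln\frac4\delta$.

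On this event, with $R$ as in (2), convexity of $\psi$ gives
$$\Pr_x\big[|v\cdot R(y(x))|>\gamma/4\big]\le\mathbb E_x\psi\big(v\cdot R(y(x))\big)\le\frac{16k}T\sum_t\bar Y_t\le\frac\varepsilon4.$$
So the hypothesis of Lemma 3 holds with probability at least $1-\delta/2$, and the theorem follows. ∎

This procedure keeps a weight for each of the exponentially many members of $W$. To obtain polynomial time, we replace the distribution $\mu$ by a semidefinite relaxation of its moments. The penalty remains convex, a fact that Diakonikolas et al. [12] also exploit. We update it by online gradient steps [22].

**Theorem 3.** *Fix $\eta\in(0,1]$, and suppose $P$ has margin $\gamma$. From black-box access to $K$ and polynomially many unlabeled examples, one can construct in polynomial time a mapping of dimension $O\big(\gamma^{-2-\eta}\log\frac1{\varepsilon\delta}\big)$ that, with probability at least $1-\delta$, is a contraction with error $\varepsilon$ at margin $\gamma/288$. The polynomials and the implied constant depend on $\eta$.*

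*Proof.* Put $\beta=\varepsilon\delta$ and $\lambda=\gamma/48$. This time let $y$ be the mapping of Theorem 1, with parameters $\varepsilon/4$ and $\delta/4$, and let $N=O(\gamma^{-4}\log\frac1\beta)$ be its dimension. Assume that it succeeds, with unit separator $v$. Set
$$p=\Big\lceil\frac{\ln(1/\beta)}{\eta\ln(1/\gamma)}\Big\rceil,\qquad\Lambda=\frac{48}{\beta\lambda^{2p}},\qquad T=\lceil\Lambda^2\rceil.$$

Let $\mathcal C$ be the set of fully symmetric tensors of order $2p$ on $\mathbb R^N$ that, viewed as $N^p\times N^p$ matrices, are positive semidefinite with trace at most 1. This set is convex, lies in the Frobenius unit ball, and contains $M^*=v^{\otimes2p}$.

For $M\in\mathcal C$ put $f_M(r)=\Lambda\langle M,r^{\otimes2p}\rangle$. This function is even and nonnegative. It is convex because its second derivative in direction $h$ is
$$2p(2p-1)\Lambda\,\big\langle M,(r^{\otimes(p-1)}\otimes h)^{\otimes2}\big\rangle\ge0.$$
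Wick's formula gives $\mathbb E\langle M,g^{\otimes2p}\rangle=(2p-1)!!\operatorname{tr}M\le p^p$. So $f_M$ is $\sigma$-admissible for
$$1/\sigma^2=4p(2\Lambda)^{1/p}=O\big(p\,\gamma^{-2}\beta^{-1/p}\big)=O\big(\gamma^{-2-\eta}\log\tfrac1\beta\big).$$

Start from $M_1=0$. In round $t$, put $f_t=f_{M_t}$, draw a fresh unlabeled example $x_t$, and let $r_t=R_{f_t}(y(x_t))$. Let $M_{t+1}$ be the point of $\mathcal C$ nearest to $M_t+r_t^{\otimes2p}/\sqrt T$. Lemma 1(a) gives $|r_t|\le1$ and $\langle M_t,r_t^{\otimes2p}\rangle\le1/\Lambda$, so
$$\|M_{t+1}-M^*\|_F^2\le\|M_t-M^*\|_F^2+\frac2{\sqrt T}\Big(\frac1\Lambda-(v\cdot r_t)^{2p}\Big)+\frac1T.$$
It suffices to compute a point $M_{t+1}\in\mathcal C$ within expected distance $1/T^2$ of the exact update. This adds at most $4/T^2$ to the right side in expectation. Summing over $t$, we obtain
$$\mathbb E\,\frac1T\sum_t(v\cdot r_t)^{2p}\le\frac1\Lambda+\frac1{\sqrt T}+\frac2{T^{3/2}}\le\frac3\Lambda.$$

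Each $x_t$ is independent of $f_t$. By convexity, the average $R$ in (2) therefore satisfies $\mathbb E\,\mathbb E_x(v\cdot R(y(x)))^{2p}\le3/\Lambda$. Thus $\Pr_x[|v\cdot R(y(x))|>\lambda]$ has expectation at most $\beta/16$, and it exceeds $\varepsilon/4$ with probability at most $\delta/4$. Lemma 3, applied with $\gamma/12$ in place of $\gamma$, gives the stated dimension and margin.

It remains to bound the running time. The quantity $\gamma^{-p}\le\gamma^{-1}\beta^{-1/\eta}$ is polynomial, and so are $\Lambda$ and $T$. Since $N/p=O(\gamma^{-5})$, the number of distinct entries of a symmetric tensor is
$$\binom{N+2p-1}{2p}\le\Big(e+\frac{eN}{2p}\Big)^{2p}=\gamma^{-O(p)}.$$
After repeated rows and columns are deleted, projection onto $\mathcal C$ is a semidefinite program of polynomial size. Each $\operatorname{prox}_{f_t}$ is the minimizer of an explicit strongly convex polynomial, and its Gaussian average is estimated by sampling as before. ∎

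## 5 On the necessity of nonlinearity

We now show that the dimension in Theorem 2 cannot be lowered, and that no linear mapping comes close to it. Both statements hold even if the mapping is designed with complete knowledge of $D$. Part (b) is an analogue, allowing errors, of a lower bound of Bangachev et al. [6] for representing all sparse labelings exactly.

**Theorem 4.** *For each $\theta\in(0,1]$ there are $c_\theta,\varepsilon_\theta>0$ with the following property. For $\gamma\le1/4$ and $\varepsilon\le\varepsilon_\theta$, there is a distribution $D$ on a unit sphere, with the linear kernel, such that every random mapping $F$ into $\mathbb R^d$ chosen independently of the target satisfies both statements below.*

*(a) If $F$ is linear, and for each target of margin $\gamma$ it has error $\varepsilon$ at radius $\theta\gamma$ with probability at least $1/2$, then $d\ge c_\theta/(\varepsilon\gamma^2)$.*

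*(b) If for each target of margin $\gamma$, with probability at least $1/2$, $F$ is a contraction with error $\varepsilon$ at margin $\theta\gamma$, then $d\ge c_\theta\gamma^{-2}\log(1/\varepsilon)$.*

*Proof.* Let $\rho=\theta\gamma$, $k=\lfloor1/(10\gamma^2)\rfloor$ and $b=\lfloor1/(2\varepsilon)\rfloor$. Note that $\rho^2k\ge\theta^2/20$. Let $D$ be uniform on the points $x_i=(e_0+e_i)/\sqrt2$ for $1\le i\le kb$, where the $e_i$ are orthonormal.

Divide the indices into $k$ blocks of size $b$. A random target picks one index $i_j$ from each block, uniformly and independently, and labels exactly these points positive. The vector $2\sum_je_{i_j}-e_0$ shows that the margin is at least $1/\sqrt{8k+2}\ge\gamma$. Error $\varepsilon$ allows at most $k/2$ points to fail. By averaging, we may fix an $F$ that succeeds on at least half of these targets.

For any vectors $h_i$ and any subset $\mathcal U$ of the unit ball, symmetrization and the Rademacher contraction inequality [21] give
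$$\mathbb E\sup_{u\in\mathcal U}\sum_{j=1}^k|u\cdot h_{i_j}|\le\sup_{u\in\mathcal U}\frac1b\sum_{i=1}^{kb}|u\cdot h_i|+2\Big(\frac1b\sum_{i=1}^{kb}|h_i|^2\Big)^{1/2}.\tag{5}$$

(a) Choose $\varepsilon_\theta$ so that $\rho\sqrt{kb}\ge16$. A successful separator has the form $x\mapsto a\cdot x$, where $a$ is a unit vector in the row space $E$ of $F$. The distance from $x_i$ to the nearest unit vector orthogonal to $a$ is at most $\sqrt2\,|a\cdot x_i|$. So $a_0+a_i\ge\rho$ for at least $k/2$ positive points.

At least $kb/2$ negative points have $a_0+a_i<0$, and one of them has $|a_i|\le\sqrt{2/(kb)}\le\rho/2$. Hence $a_0\le\rho/2$, and $\sum_j|a_{i_j}|\ge k\rho/4$.

Apply (5) with $\mathcal U$ the unit ball of $E$ and $h_i$ the projection of $e_i$ onto $E$. Since $\sum_i|h_i|^2\le d$,
$$\frac{k\rho}8\le\sqrt{k/b}+2\sqrt{d/b}.$$
The first term on the right is at most $k\rho/16$. Therefore $d\ge\rho^2k^2b/1024=\Omega(\theta^2/(\varepsilon\gamma^2))$.

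(b) Let $h_i=F(x_i)$, and define the norm $\|u\|_*^2=|u|^2+\frac1b\sum_i(u\cdot h_i)^2$. By (5) and Cauchy–Schwarz,
$$\mathbb E\sup_{\|u\|_*\le1}\sum_j|u\cdot h_{i_j}|\le3\sqrt k.$$
So for at least a quarter of the targets, $F$ succeeds and this supremum is at most $12\sqrt k$. Call these targets typical.

Let $U$ be the set of unit vectors $u$ with $u\cdot h_i>0$ for at most $3k/2$ indices. It contains every successful separator. Let $U_0$ be a maximal $\alpha$-separated subset of $U$ in the norm $\|\cdot\|_*$, where $\alpha=\rho\sqrt k/48$. The matrix of this norm is the identity plus a positive semidefinite matrix of trace at most $k$, so its determinant is at most $e^k$. Comparing volumes gives $|U_0|\le(1+2/\alpha)^de^{k/2}$.

For a typical target with separator $u$, some $u_0\in U_0$ has $\sum_j|(u-u_0)\cdot h_{i_j}|\le k\rho/4$. Then $u_0\cdot h_{i_j}>0$ for at least $k/4$ values of $j$. For a fixed $u_0$ and a random target, this count is a sum of independent indicators with mean at most $3k/(2b)$. A Chernoff bound and a union bound give
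$$\tfrac14\le(1+2/\alpha)^d\,e^{k/2}\,(6e/b)^{k/4}.$$
Since $\alpha=\Omega(\theta)$, we get $d=\Omega_\theta(k\log b)$ once $b$ is large. ∎

## 6 On the necessity of access to $D$ for standard kernels

It remains to ask whether fewer examples would do. The lower bound of [5] hides the target inside a black-box kernel. We will instead use familiar kernels and allow the procedure to know everything about them.

By a *standard kernel* on $\mathbb R^n$ we mean the normalized linear kernel, the normalized polynomial kernel $(1+x\cdot x')^p$ of any degree $p\ge1$, or the Gaussian kernel $e^{-|x-x'|^2/(2\tau^2)}$ of any width. Put $\kappa=1$, $p^{-1/2}$ or $\tau$, respectively. For unit vectors $v,v'$ with $t=v\cdot v'$, the value $K(\kappa v,\kappa v')$ is then
$$t,\qquad\Big(\frac{p+t}{p+1}\Big)^p,\qquad\text{or}\qquad e^{t-1}.$$
Each of these is a series $\sum_ia_it^i$ with $a_i\ge0$, $\sum a_i=1$, $\sum ia_i\le1$ and $a_1\ge1/e$. Two consequences follow.

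- We have $|\phi(\kappa v)-\phi(\kappa v')|\le|v-v'|$, since $1-t^i\le i(1-t)$.
- If labeled unit vectors $v$ have linear margin $2\gamma$, then the points $\kappa v$ have margin $\gamma$ under $K$, since $\phi(\kappa v)$ has $\sqrt{a_1}\,v$ as a direct summand.

We use Milman's form of Dvoretzky's theorem, with the dependence on $t$ due to Gordon and Schechtman.

**Theorem 5 (see [3, Section 7.2]).** *Let $h:S^{n-1}\to\mathbb R$ be 1-Lipschitz, let $0<t<1$, and let $s\le cnt^2$. With probability at least $1-e^{-cnt^2}$, a uniformly random $s$-dimensional subspace has the property that $h$ is within $t$ of its median on all unit vectors of the subspace.*

The next lemma says that a fixed mapping must spend about $n\rho^2$ dimensions on each random pair of caps that it separates. Caps are open, and their radii are Euclidean.

**Lemma 4.** *There is a constant $c_0>0$ such that the following holds whenever $0<\rho\le1$ and $s=\lfloor c_0n\rho^2\rfloor\ge1$. Let $F:S^{n-1}\to\mathbb R^d$ be arbitrary, and let $v_1,\dots,v_q$ be independent uniform unit vectors. Consider the event that, for some $u$, the function $u\cdot F$ is positive on the cap of radius $\rho$ around every $v_j$ and negative on the cap of radius $\rho$ around every $-v_j$. This event has probability at most $e^d(4e^{-s})^q$.*

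*Proof.* Call a set $Z\subseteq S^{n-1}$ *heavy* if its measure is at least $e^{-s}$. By concentration on the sphere, the distance to a heavy set has median at most $C\sqrt{s/n}$. For small $c_0$ this is at most $\rho/8$, and Theorem 5 gives:

($\ast$) With probability at least $1/2$, all unit vectors of a random $s$-dimensional subspace lie at distance less than $\rho/2$ from a given heavy set.

Let $\mathcal G_0$ be the set of tuples $(v_1,\dots,v_q)$ for which the event holds with some radius greater than $\rho/2$ in place of $\rho$. This set is open and contains the event. We may assume it is nonempty.

For $j=1,\dots,q$ we turn $\mathcal G_{j-1}$ into a set $\mathcal G_j$, either by replacing coordinate $j$ with a subspace or by deleting it. Probabilities refer to the product of the uniform measures on the current coordinates. Given values of all other coordinates, the *fiber* is the set of $v_j$ that complete them to a member of $\mathcal G_{j-1}$.

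- Suppose heavy fibers carry at least half the measure of $\mathcal G_{j-1}$. Replace $v_j$ by an $s$-dimensional subspace $E_j$, and let $\mathcal G_j$ consist of the tuples in which every unit vector of $E_j$ is at distance less than $\rho/2$ from the fiber. By ($\ast$), $\Pr(\mathcal G_j)\ge\frac14\Pr(\mathcal G_{j-1})$.
- Otherwise delete coordinate $j$, and let $\mathcal G_j$ consist of the tuples with a nonempty fiber. Fibers of measure less than $e^{-s}$ carry at least half the measure, so $\Pr(\mathcal G_j)\ge\frac12e^s\Pr(\mathcal G_{j-1})$.

Each $\mathcal G_j$ is open; in the first case this follows from compactness of the unit sphere of $E_j$. If $I$ is the set of replaced coordinates, then
$$1\ge\Pr(\mathcal G_q)\ge4^{-q}e^{s(q-|I|)}\Pr(\mathcal G_0)>0.$$
It therefore suffices to prove $s|I|\le d$, and we may assume $I$ is nonempty.

Fix $(E_j)_{j\in I}\in\mathcal G_q$, and take any unit vectors $v'_j\in E_j$. Undo the construction in the order $j=q,\dots,1$. At each stage choose $v_j$ in the current fiber, within $\rho/2$ of $v'_j$ if $j\in I$. We end with a member of $\mathcal G_0$. Hence a single vector $u$ satisfies
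$$u\cdot\big(F(v)-F(-v)\big)>0\quad\text{for all $v$ in a neighborhood of }\{v'_j:j\in I\}.\tag{6}$$

Let $\Sigma$ be the unit sphere of the external direct sum $\bigoplus_{j\in I}E_j$. For $z\in\Sigma$, let $j$ be the first index maximizing $|z_j|$, and set
$$H(z)=F(z_j/|z_j|)-F(-z_j/|z_j|).$$
The function $H$ is odd. Near a given $z$, the maximizing index is always one with $z_j\ne0$. So (6), applied to the directions of the nonzero components of $z$, supplies a vector $u_z$ with $u_z\cdot H>0$ on a neighborhood of $z$.

A partition of unity combines finitely many of the $u_z$ into a continuous mapping $V:\Sigma\to\mathbb R^d$ with $V(z)\cdot H(z)>0$ everywhere. If $d<s|I|$, the Borsuk–Ulam theorem gives a point with $V(z)=V(-z)$. This contradicts $H(-z)=-H(z)$. ∎

**Theorem 6.** *Let $K$ be a standard kernel on $\mathbb R^n$. Let $0<\rho\le\gamma\le c$, $\varepsilon\le1/4$ and $n\ge C/\rho^2$. Consider any procedure that draws $m\le c/(\varepsilon\gamma^2)$ unlabeled examples and outputs an arbitrary mapping into $\mathbb R^d$. Suppose that for every $P$ of margin $\gamma$, the output has error $\varepsilon$ at radius $\rho$ with probability at least $1/2$. Then*
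$$d\ge c\,n\rho^2/\gamma^2.$$

*Proof.* Let $k=\lfloor1/(16\gamma^2)\rfloor-1$, and draw independent uniform unit vectors $v_0,\dots,v_k$. Let $P$ give mass $1-4\varepsilon$ to $(\kappa v_0,+1)$. For $1\le j\le k$, let it give mass $2\varepsilon/k$ to each of $(\kappa v_j,+1)$ and $(-\kappa v_j,-1)$.

Since $n\ge Ck$, the matrix with rows $v_j$ has least singular value at least $1/2$ with probability at least $0.99$ [21]. In that case some vector $a$ with $|a|\le2\sqrt{k+1}\le1/(2\gamma)$ has $a\cdot v_j=1$ for all $j$. Thus $P$ has margin $\gamma$ under $K$.

The sample meets at most $4\varepsilon m\le k/400$ of the $k$ pairs in expectation. With probability at least $0.99$, it meets at most $k/4$ of them. A separator with error $\varepsilon$ fails on at most $k/2$ pairs. So with probability at least $0.48$, a single separator is correct at radius $\rho$ on $q=\lceil k/4\rceil$ pairs that the sample missed.

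Condition on the sample, on which pairs it came from, and on the procedure's random choices. This fixes $F$, while the missed vectors $v_j$ remain independent and uniform. Correctness at radius $\rho$ in the $\phi$-space implies correctness on the caps of radius $\rho$. Apply Lemma 4 to $v\mapsto F(\kappa v)$ and to each of the at most $2^k\le16^q$ choices of $q$ missed pairs. This gives
$$0.48\le e^d(64e^{-s})^q.$$
For large $C$ we have $s\ge10$, and so $d\ge qs/2=\Omega(n\rho^2/\gamma^2)$. ∎

The bound in Theorem 6 is tight for $\rho\le\gamma/2$ and large $n$, and it is attained with no data. Let $F=G\phi$ be a Gaussian projection of the $\phi$-space, meaning $d$ independent Gaussian processes with covariance $K$, and let $u=Gw/|Gw|$. As in Lemma 3, on the ball of radius $\rho$ around an example we have
$$\ell\,u\cdot F(x')\ge|Gw|\,\gamma/2-Z(x').$$
Here $Z$ is a centered Gaussian process with variances at most 1, whose increments are dominated by distance in the $\phi$-space.

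On this ball $K(x,x')\ge e^{-\rho^2}$. It follows that the ball is a 1-Lipschitz image of a subset of a Euclidean ball of radius $2\rho$ in $\mathbb R^{n+1}$. (Use the coordinate $x'/\tau$ for the Gaussian kernel, and $\pm\sqrt p\,(1,x')/|(1,x')|$ for the polynomial kernel.) The Sudakov–Fernique inequality gives $\mathbb E\sup Z\le2\rho\sqrt{n+1}$. By Gaussian concentration and Markov's inequality, dimension $O\big((n\rho^2+\log\frac1{\varepsilon\delta})/\gamma^2\big)$ then gives error $\varepsilon$ at radius $\rho$ with probability at least $1-\delta$.

Together with Theorem 2, this exhibits a threshold. Take a standard kernel, small $\gamma$, $\varepsilon\le1/4$, radius $\gamma/24$, confidence $1/2$, and $n\ge C\gamma^{-2}\log(1/\varepsilon)$. With up to $c/(\varepsilon\gamma^2)$ unlabeled examples, the best worst-case dimension is $\Theta(n)$, the same as with none. With $C/(\varepsilon\gamma^2)$ examples, it is $O(\gamma^{-2}\log(1/\varepsilon))$.

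## 7 Discussion and Open Problems

Once the margin is required to mean distance from the boundary in the $\phi$-space, the first mapping of [5] is optimal in two respects. Its number of examples cannot be reduced, even for standard kernels, and its dimension cannot be reduced by any linear mapping. A nonlinear contraction nevertheless matches the dimension of the second mapping. We stress that Theorems 4(a) and 6 depend on this requirement. They do not limit mappings that only preserve separability.

Our main open question concerns computation. Theorem 2 has optimal dimension and, at constant confidence, optimal sample size, but it is not efficient. Theorem 1 gives up a factor $\gamma^{-2}$ in the dimension, and Theorem 3 gives up a factor $\gamma^{-\eta}$ and uses more examples. Can a contraction of dimension $O(\gamma^{-2}\log(1/\varepsilon))$ be found in polynomial time?

Two smaller questions also remain. One is whether the factor $\log(1/\delta)$ in the sample size of Theorem 2 can be made additive, as it is in Theorem 1. The other is how close to $\gamma$ the margin of a contraction of this dimension can be.
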